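# Learning Thin Junction Trees in Fixed-Parameter Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that provably learn junction trees of treewidth $k$ take $n^{\Omega(k)}$ time, unless the total interaction strength at each variable is bounded. Shahaf, Chechetka and Guestrin proposed avoiding this cost with pairwise statistics and graph cuts, but their guarantees concern single cuts and not the learned distribution. In this paper, we give end-to-end guarantees in which the exponent of $n$ does not depend on $k$.

We show that every ferromagnetic Ising model of treewidth $k$ can be learned from its pairwise marginals in time $2^{O(k^2)}\mathrm{poly}(n/\epsilon)$. The output is a junction tree of width $O(k)$ within total variation distance $\epsilon$. We assume nothing about degrees, coupling strengths or identifiability. The proof uses Gomory–Hu trees to show that a separator determines few essentially different variables. We also treat pairwise models with arbitrary signs and alphabets. If their marginals on $2k+2$ variables are at least $\delta$, we learn a model of treewidth at most $k$ in time $\mathrm{poly}(n,1/\delta,1/\epsilon)$.

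## 1 Introduction

Exact inference in a junction tree of treewidth $k$ over $n$ binary variables takes $2^{O(k)}n$ time. Learning such a tree is much more expensive. Methods with guarantees examine all candidate separators or cliques, and there are $n^{\Omega(k)}$ of them (Karger and Srebro [2001], Narasimhan and Bilmes [2004], Chechetka and Guestrin [2008]).

Shahaf et al. [2009] suggested a way around this enumeration: build a weighted graph from pairwise statistics, find a separator by a graph cut, and recurse. Their algorithm is fast and always returns a thin model. Its analysis bounds the weight of each cut under the Bethe approximation, and leaves open whether such a method can recover the distribution.

For general distributions it cannot. A noisy parity of $k+1$ variables has treewidth $k$ and is invisible to pairwise statistics. Models with *pairwise potentials* have no such obstacle, since their pairwise marginals determine them. However, two difficulties remain. A variable with many neighbors is almost determined by them, so node-wise regression can need exponentially many samples. Also, strongly coupled variables are almost interchangeable, so the true graph may be impossible to identify, and a model that fits the data need not be thin.

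In this paper, we overcome both difficulties for ferromagnetic models, and the first for all pairwise models. To our knowledge, these are the first learning guarantees for thin models of unbounded interaction strength in which the exponent of $n$ is independent of $k$.

The main contributions of this paper are:

- A structural bound for ferromagnets: the variables that can be predicted from $s$ others form fewer than $2s$ groups of near-duplicates.
- A cut-based algorithm that learns every ferromagnet of treewidth $k$ by a junction tree of width $O(k)$, in fixed-parameter time.
- An algorithm for general pairwise models with positive marginals, whose running time is polynomial in $n$ and in the inverse of the smallest marginal.

## 2 Learning Junction Trees

**Definition 2.1 (Junction Tree (JT))** *A JT of a graph $G$ is a tree of vertex sets, called cliques, that cover all vertices and edges, such that the cliques containing any given vertex form a subtree. Its width is the largest clique size minus one. The treewidth of $G$ is the smallest width of a JT of $G$.*

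**Definition 2.2 (Ferromagnet)** *A ferromagnet is a distribution on $\{-1,+1\}^V$ of the form*
$$P(x)\propto\exp\Big(\sum_{uv}\theta_{uv}x_ux_v+\sum_u h_ux_u\Big),\qquad \theta_{uv}\ge0,\quad h_u\ge0 .$$
*Its graph $G$ consists of the pairs with $\theta_{uv}>0$.*

We write $n=|V|$, and TV for total variation distance. Throughout, $0<\epsilon<1/2$, and "poly" denotes a polynomial of absolute constant degree. Our main result is the following.

**Theorem 2.3** *There is a randomized algorithm that, given $k$, $\epsilon$ and independent samples from a ferromagnet $P$ of treewidth at most $k$, runs in time $2^{O(k^2)}\mathrm{poly}(n/\epsilon)$. With probability at least $0.9$, it returns a JT of width less than $460(k+2)$ and a distribution $Q^*$ that factorizes over it, such that $\mathrm{TV}(P,Q^*)\le\epsilon$. It uses the samples only through their single and pairwise marginals.*

The output has no latent variables. We have not optimized the constant. Sections 3–5 prove the theorem, and Section 6 treats general pairwise models.

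We first remove the fields. Add a vertex $g$ with $\theta_{ug}=h_u$. The new model has zero field, and $P$ is its conditional law given $x_g=+1$. Its correlations are the correlations and means of $P$. Our output will be invariant under a global sign flip, so conditioning on $x_g=+1$ preserves its TV error. From now on, $P$ has zero field and $G$ has a JT with cliques of size at most $b=\min(k+2,n)$.

Ferromagnets are log-supermodular, and so are their marginals (Karlin and Rinott [1980]). For $A\subseteq T\subseteq V$, let $w(A)$ be the probability that $x$ is $+1$ on $A$ and $-1$ on $T\setminus A$. Then
$$w(A)=w(T\setminus A),\qquad w(A\cup A')\,w(A\cap A')\ge w(A)\,w(A'). \tag{1}$$
Taking $A'=T\setminus A$ gives $w(\emptyset)\ge w(A)$.

Next, fix an assignment $\sigma$ to a set $S$, and vertices $u,v\notin S$. Let $p_{aa'}=P(x_u=a,\,x_v=a',\,x_S=\sigma)$. Then
$$\frac{p_{++}\,p_{--}}{p_{+-}\,p_{-+}}\ \ge\ e^{4\theta_{uv}}. \tag{2}$$
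Indeed, by (1) this odds ratio is at least $1$ when the edge $uv$ is removed, and restoring the edge multiplies it by $e^{4\theta_{uv}}$.

**Definition 2.4 (Distance and prediction error)** *Let $d(u,v)=P(x_u\ne x_v)$ and $\mathrm{err}_S(u)=\min_f P\big(x_u\neq f(x_S)\big)$.*

If $x_u$ and $x_v$ are independent given $x_S$, then $x_v$ acts as a randomized predictor of $x_u$ from $x_S$. Randomization does not help prediction, so in this case
$$\mathrm{err}_S(u)\le d(u,v). \tag{3}$$

We now fix the parameters. Let $D=1+\lceil\log_{4/3}n\rceil$, and let $J$ be the least integer with $(7/6)^{J-1}\ge4D$. Set
$$\Gamma=4\cdot64^b,\qquad \tau=\frac{\epsilon}{n^2\,\Gamma^{4b+J}},\qquad \beta=\frac{\tau}{2n^2},\qquad \eta=\frac{\beta\,\tau^4}{4\cdot16^{b}} .$$
Since $J=O(\log\log n)$ and $bJ\le b^2+J^2$, we have $1/\eta\le2^{O(k^2)}\mathrm{poly}(n/\epsilon)$.

## 3 Maximizing Likelihood on the Complete Graph

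Our weighted graph comes from fitting a ferromagnet with no constraint on its structure.

**Claim 3.1** *In time $\mathrm{poly}(n/\eta)$, using only empirical correlations, we can find with probability $0.99$:*

- *estimates $\hat d$ with $|\hat d(u,v)-d(u,v)|\le\tau$ for all pairs;*
- *a zero-field ferromagnet $Q_0$ with $\mathrm{TV}(P,Q_0)\le\eta$.*

*Proof.* Let $\xi=(\eta/n)^{c}$ for a large constant $c$. Estimate every correlation $\mathbb E[x_ux_v]$ by $\hat c_{uv}$, to within $\xi$, and put $\hat d=(1-\hat c)/2$.

Let $B=\log(n/\xi)$, and obtain $P_B$ from $P$ by lowering all larger couplings to $B$. By (2) with $S=\emptyset$, the ends of a lowered edge disagree with probability at most $e^{-2B}$ in either model. Conditioned on no such disagreement, the two models coincide. Thus $\mathrm{TV}(P,P_B)\le\xi$, and $\hat c$ is within $3\xi$ of the correlations of $P_B$.

Maximize the concave function $\sum\psi_{uv}\hat c_{uv}-\log Z(\psi)$ over $0\le\psi_{uv}\le B$, where $Z$ is the partition function. Jerrum and Sinclair [1993] give a fully polynomial randomized approximation scheme for $Z$ on every zero-field ferromagnet. The probability that $x_u=x_v$ is a ratio of two such partition functions, one with $u$ and $v$ identified. We can therefore estimate gradients, and projected gradient ascent finds a $\xi$-optimal $\psi$ in polynomial time. Let $Q_0$ have couplings $\psi$.

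On the whole box, the objective is within $3n^2B\xi/2$ of the expected log-likelihood under $P_B$. Hence $\mathrm{KL}(P_B\|Q_0)\le\xi+3n^2B\xi$, and Pinsker's inequality completes the proof. ∎

Let $\hat G$ consist of the pairs with $\psi_{uv}\ge\beta$, and let $Q$ be $Q_0$ with all other couplings set to zero. This changes each probability by a factor between $e^{-n^2\beta}$ and $e^{n^2\beta}$. So $Q$ is Markov with respect to $\hat G$, and
$$\mathrm{TV}(P,Q)\le\eta+n^2\beta\le\tau. \tag{4}$$

The graph $\hat G$ need not be thin. For example, a very strongly coupled path is indistinguishable from a strongly coupled clique. However, a false edge can cross a true separator only at a variable that the separator nearly determines.

**Claim 3.2** *Let $|S|\le b$, and let $u,v$ lie in different components of $G-S$. If $\mathrm{err}_S(u)>\tau$ and $\mathrm{err}_S(v)>\tau$, then $uv\notin\hat G$.*

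*Proof.* Define $w$ on $T=S\cup\{u\}$. We have
$$\mathrm{err}_S(u)=\sum_{A\subseteq S}\min\{w(A),\,w(A\cup\{u\})\},$$
so for some $A$ both terms exceed $2^{-b}\tau$. Apply (1) to $A\cup\{u\}$ and $T\setminus A$, whose intersection is $\{u\}$. This gives $w(\emptyset)\ge w(\{u\})\ge4^{-b}\tau^2$. The same holds for $v$.

Take $\sigma$ to be all $-1$. By conditional independence, the four probabilities $p_{aa'}$ are at least $16^{-b}\tau^4$, and their odds ratio is $1$. Under $Q_0$, each changes by at most $\eta$, hence by a factor in $[1-\beta/4,\,1+\beta/4]$. The odds ratio under $Q_0$ is thus at most $e^{2\beta}$. By (2) applied to $Q_0$, we get $\psi_{uv}\le\beta/2$. ∎

## 4 Finding a Cheap Separator

By Claim 3.2, a separator of $G$ becomes a separator of $\hat G$ once we add the variables that it predicts. There may be many such variables. We show that they form few groups, and then use this to find separators.

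### 4.1 Counting via Gomory–Hu Trees

We use the following form of the Gomory–Hu theorem (Gomory and Hu [1961]; see Queyranne [1998]). For every symmetric submodular function $f$ on the subsets of $T$, there is a tree on $T$ with this property: for any distinct $u,v$, removing some edge of the tree path between them gives a cut that minimizes $f$ among all cuts separating $u$ from $v$.

**Proposition 4.1** *Let $|S|=s\ge1$ and $t>0$. The set $\{u:\mathrm{err}_S(u)\le t\}$ is covered by fewer than $2s$ balls of radius $8^st$ in the distance $d$.*

*Proof.* It suffices to show that this set contains no subset $Y$ of $2s$ vertices at pairwise distances greater than $8^st$. Suppose that it does, and define $w$ on $T=Y\cup S$. By (1), $-\log w$ is symmetric and submodular. Take its Gomory–Hu tree, and call a tree edge *likely* if its cut $A$ has $w(A)>t$.

For distinct $u,v\in Y$, the distance $d(u,v)$ is the sum of $w(A)$ over the sets $A$ that separate them. There are at most $2^{|T|}\le8^s$ such sets, so one has $w(A)>t$. Thus every two vertices of $Y$ are separated by a likely edge.

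Contract all other edges. The resulting tree has at least $2s$ nodes, each containing at most one vertex of $Y$. More than half the nodes of a tree have degree at most two, and at most $s$ nodes meet $S$. So some node of degree one or two is a single vertex $u\in Y\setminus S$.

If its degree is two, let $A$ be one of the two branches at $u$. Both $A$ and $A\cup\{u\}$ are cuts of likely edges. If its degree is one, let $A=\emptyset$, and recall that $w(\emptyset)\ge w(\{u\})$. In both cases, $w(A)>t$ and $w(A\cup\{u\})>t$.

These two assignments agree on $S$ and differ at $u$. Every predictor errs on one of them, so $\mathrm{err}_S(u)>t$, a contradiction. ∎

**Definition 4.2 (Classes)** *For $t\ge\tau$, join $u$ and $v$ by a link if $\hat d(u,v)\le t$. The classes of $\Pi(t)$ are the connected components of the links.*

The partitions $\Pi(t)$ become coarser as $t$ grows. Each link has $d\le2t$, so a union bound over a spanning forest gives
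$$P\big(x\text{ is not constant on some class of }\Pi(t)\big)\le2nt. \tag{5}$$

**Claim 4.3** *If $1\le|S|\le2b$ and $t\ge\tau$, then $\{u:\mathrm{err}_S(u)\le3t\}$ meets fewer than $2|S|$ classes of $\Pi(\Gamma t)$.*

*Proof.* Apply Proposition 4.1. Each vertex of a ball has estimated distance at most $3\cdot64^bt+\tau\le\Gamma t$ from its center. ∎

### 4.2 Randomized Contraction

It is tempting to contract all classes at one threshold. However, a class may have members on both sides of a true separator, and contracting it joins the two sides. Claim 4.3 does not bound the number of such classes. It only says that they lie in few classes at the next scale. We therefore contract just one class inside each class of the next scale.

Let $t_j=\Gamma^j\tau$ and $t_*=t_{4b}$.

**Definition 4.4 (Cheap separator)** *A set $Z$ is cheap if it meets at most $2b$ classes of $\Pi(t_*)$. It is balanced for vertex weights $\mu$ if every component $K$ of $\hat G-Z$ has $\mu(K)\le\frac34\mu(V)$.*

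We use the separator algorithm of Feige and Mahdian [2006], which is based on sampling and minimum cuts. Suppose that deleting some $s$ vertices of an $N$-vertex graph leaves components of size at most $2N/3$. In randomized time $2^{O(s)}\mathrm{poly}(N)$, their algorithm finds at most $s$ vertices whose deletion leaves components of size at most $0.7N$.

We need a version for nonnegative integer weights $\mu$, with $1\le\mu(V)\le\mathrm{poly}(n)$ and $s\le2n$. Attach $100n\mu(v)$ leaves to each vertex $v$. A separator leaving components of weight at most $\mu(V)/2$ then meets the hypothesis. Discard any leaves from the returned separator. Each remaining component $K$ satisfies $100n\mu(K)-s\le0.7\cdot101n\mu(V)$, so $\mu(K)\le\frac34\mu(V)$.

---
**Algorithm 1:** $findSeparator(\mu)$

For each $j=1,\dots,4b$, repeat $O(n\log n)$ times:

1. In each class of $\Pi(t_{j+1})$, pick a uniformly random vertex and *select* its class in $\Pi(t_j)$.
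2. Contract each selected class of $\hat G$ to one vertex, adding the weights.
3. Run the weighted separator algorithm with $s=2b$.
4. If it succeeds, undo the contractions and **return** the separator.
---

**Proposition 4.5** *With probability at least $1-1/(100n^3)$, $findSeparator$ returns a cheap set that is balanced for $\mu$. It runs in time $2^{O(b)}\mathrm{poly}(n)$.*

*Proof.* Any returned set is cheap and balanced by construction. We show that, for some $j$, a trial has probability at least $1/n$ of meeting the hypothesis of the separator algorithm.

Every JT has a nonempty clique $S$ whose deletion leaves components of weight at most $\mu(V)/2$. Take such a clique for $G$, with $|S|\le b$. Let $Z^*=\{u:\mathrm{err}_S(u)\le\tau\}$, which contains $S$. By Claim 4.3, $Z^*$ meets $m<2b$ classes of $\Pi(t_1)$. Pick vertices $z_1,\dots,z_m$, one in each.

Write $X_j(z)$ for the class of $z$ in $\Pi(t_j)$, and set
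$$p_j=\prod_{i=1}^m\frac{|X_j(z_i)|}{|X_{j+1}(z_i)|}\le1 .$$
Call $j$ *quiet* if no two distinct classes $X_j(z_i)$ merge in $\Pi(t_{j+1})$. Fewer than $m$ levels have a merge, so at least $2b$ levels are quiet. The product of all the $p_j$ telescopes and is at least $n^{-2b}$. Hence some quiet level has $p_j\ge1/n$. At that level, all the classes $X_j(z_i)$ are selected with probability at least $p_j$. Assume that this happens.

Delete the selected classes that meet $\{u:\mathrm{err}_S(u)\le3t_j\}$. They cover $Z^*$. There are fewer than $2b$ of them, by Claim 4.3, because only one class is selected inside each class of $\Pi(t_{j+1})$.

Any other selected class avoids $S$. It also has no link between different components of $G-S$, since by (3) an end of that link would have error at most $2t_j$. So it lies in one component of $G-S$. By Claim 3.2, no surviving edge of $\hat G$ joins different components of $G-S$ either. Every remaining component of the contracted graph therefore has weight at most $\mu(V)/2$, as required. ∎

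The returned separator need not be close to a clique of the true JT. We next show that it still splits only a few groups of near-duplicates.

**Claim 4.6** *Let $Z$ be cheap and $t\ge3nt_*$. Call a class of $\Pi(t)$ split if it is not contained in one component of $\hat G-Z$. The split classes lie in fewer than $4b$ classes of $\Pi(\Gamma t)$.*

*Proof.* Let $S$ contain one vertex from each class of $\Pi(t_*)$ that $Z$ meets, or an arbitrary vertex if $Z$ is empty. By (5), $x_S$ determines $x_Z$ except with probability $2nt_*$. In particular, $\mathrm{err}_S(z)\le t$ for all $z\in Z$.

A split class that avoids $Z$ has a link $uv$ between two components of $\hat G-Z$. Under $Q$, the variables $x_u$ and $x_v$ are independent given $x_Z$. By (3) and (4), some function of $x_Z$ predicts $x_u$ with $Q$-error at most $t+2\tau$, and so with $P$-error at most $t+3\tau$. Therefore
$$\mathrm{err}_S(u)\le t+3\tau+2nt_*\le3t .$$
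So every split class contains a vertex of error at most $3t$, and Claim 4.3 applies. ∎

## 5 Recursive Procedure

We now build a JT of $\hat G$ whose cliques may be large but meet only $O(b)$ classes. Merging near-duplicates within each clique will then make it thin.

The usual recursion keeps the boundary of a subproblem small by separating that boundary evenly. Here a split class can survive on both sides, and Claim 4.6 controls such classes only at the next scale. For this reason, we count classes at several scales at once.

For $1\le j\le J$, let $s_j=3n\Gamma^{j-1}t_*$ and $\omega_j=(6/7)^{J-j}$. Let $N_j(W)$ be the number of classes of $\Pi(s_j)$ that meet $W$, and define
$$\Phi(W)=\sum_{j=1}^J\omega_jN_j(W).$$

---
**Algorithm 2:** $findJT(C)$, for a connected vertex set $C$ of $\hat G$

1. Let $W$ be the set of neighbors of $C$ outside $C$.
2. For each $j\le J$ and each class of $\Pi(s_j)$ that meets $W$, add weight $\omega_j$ to one vertex of that class. Call these weights $\mu$, so that $\mu(V)=\Phi(W)$.
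3. Let $Z_1=findSeparator(\mathbf 1_C)$ and $Z_2=findSeparator(\mu)$. If $W=\emptyset$, let $Z_2=Z_1$.
4. Record the clique $W\cup\big(C\cap(Z_1\cup Z_2)\big)$.
5. For each component $C'$ of $\hat G[C\setminus(Z_1\cup Z_2)]$, attach $findJT(C')$ as a child.
---

Both separators are computed in the whole graph $\hat G$. Multiplying $\mu$ by $7^J$ makes it integral and polynomially bounded. We run the procedure on each component of $\hat G$ and join the roots in a path.

**Claim 5.1** *The recursion has depth at most $D$, and it produces a JT of $\hat G$.*

*Proof.* Since $Z_1$ is balanced, $|C'|\le\frac34|C|$, which bounds the depth. Each vertex $v$ is removed from the current set $C$ in exactly one call, and it belongs to that call's clique. It otherwise appears exactly in those descendant calls whose sets contain a neighbor of $v$. These calls form a subtree. Each edge is covered by the call that removes its last endpoint. ∎

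**Claim 5.2** *Every clique meets at most $460b$ classes of $\Pi(s_J)$.*

*Proof.* We prove by induction that $\Phi(W)\le456b$ in every call. At a root, $W=\emptyset$.

Let $C'$ be a child of $C$, with boundary $W'$. The set $W'$ is covered by the separators of at most $D$ ancestor calls. Hence $N_1(W')\le4bD$, and $\omega_1N_1(W')\le b$ by the choice of $J$.

Let $K$ be the component of $\hat G-Z_2$ that contains $C'$. Then $W'\subseteq(W\cap K)\cup Z_1\cup Z_2$. Let $K_j$ count the classes of $\Pi(s_j)$ that meet $W$ and are contained in $K$. For $j<J$, a class of $\Pi(s_{j+1})$ that meets $W'$ must do one of the following:

- meet $Z_1\cup Z_2$;
- contain a class of $\Pi(s_j)$ that is split by $Z_2$;
- contain a class counted by $K_j$.

Each of the first two cases accounts for at most $4b$ classes, by cheapness and Claim 4.6. So $N_{j+1}(W')\le8b+K_j$.

Since $Z_2$ is balanced, $\sum_j\omega_jK_j\le\mu(K)\le\frac34\Phi(W)$. Using $\omega_{j+1}=\frac76\omega_j$ and $\sum_j\omega_j\le7$, we obtain
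$$\Phi(W')\le b+56b+\tfrac78\,\Phi(W)\le456b .$$
Finally, $N_J(W)\le\Phi(W)$, and $Z_1\cup Z_2$ adds at most $4b$ classes to the clique. ∎

### 5.1 Merging Near-Duplicates

Identify two vertices whenever they share a clique and lie in the same class of $\Pi(s_J)$. Call the resulting equivalence classes *blocks*. The cliques that meet a block form a subtree, because the subtrees of two directly identified vertices intersect. We thus get a JT of the graph obtained by contracting the blocks. By Claim 5.2, its cliques contain at most $460b$ blocks.

Let $Q^*$ be $Q$ conditioned on every block being constant. This is the ferromagnet on blocks whose couplings are sums of couplings of $Q$. Represent each block by one of its vertices. Attach every other vertex to its representative by a leaf clique of size two that enforces equality. Then $Q^*$ factorizes over a JT on $V$ of width less than $460b$.

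**Proposition 5.3** $\mathrm{TV}(P,Q^*)\le\epsilon$.

*Proof.* Each block lies in a class of $\Pi(s_J)$. By (4) and (5), the conditioning removes $Q$-probability at most $2ns_J+\tau$. Therefore
$$\mathrm{TV}(P,Q^*)\le2\tau+6n^2\,\Gamma^{4b+J-1}\tau\le\epsilon. \qquad∎$$

### 5.2 Running Time and Complexity

Claim 3.1 takes $2^{O(k^2)}\mathrm{poly}(n/\epsilon)$ time and samples. Each call of $findJT$ removes at least one vertex, since $C$ is connected and $Z_1$ is balanced. There are thus at most $2n$ calls to $findSeparator$, each taking $2^{O(k)}\mathrm{poly}(n)$ time. By a union bound, all steps succeed with probability at least $0.9$. This proves Theorem 2.3. ∎

### 5.3 A Note on Likelihood

The learned structure is also nearly optimal in likelihood. Remove redundant cliques, so that at most $n$ remain. The KL divergence from $P$ to its projection on the JT is the sum of the clique entropies, minus the separator entropies, minus $H(V)$. This expression vanishes for $Q^*$. Each of its at most $2n$ terms differs between $P$ and $Q^*$ by at most $\epsilon n+h(\epsilon)$ bits, where $h$ is the binary entropy. A polynomially smaller $\epsilon$ therefore gives any desired KL error.

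## 6 Structure Learning for General Pairwise Models

We now allow arbitrary pairwise potentials over the alphabet $\{0,\dots,q-1\}$. Write $P=P_\theta\propto\exp\langle\theta,\phi\rangle$. The $M\le n^2q^2$ features $\phi_j$ are the indicators $\mathbf 1[x_u=a]$ and $\mathbf 1[x_u=a,\,x_v=a']$ with $a,a'\neq0$. The graph $G$ contains $uv$ if some feature on $\{u,v\}$ has a nonzero coefficient.

**Definition 6.1 (Positivity)** *A model of treewidth at most $k<n$ is $\delta$-positive if every assignment to at most $2k+2$ variables has probability at least $\delta$.*

For example, if all conditional probability tables of the JT have entries at least $\alpha$, then $\delta\ge\alpha^{2k+2}$. Positivity allows variables of any degree, whose conditional probabilities given all their neighbors are exponentially small.

**Theorem 6.2** *Let $P$ be a $\delta$-positive pairwise model of treewidth at most $k$. Given $k,\delta,\epsilon$ and independent samples, in time $\mathrm{poly}(n,1/\delta,1/\epsilon)$ we can find, with probability $0.9$, a pairwise model $\tilde P$ on a subgraph of $G$ with $\mathrm{KL}(P\|\tilde P)\le\epsilon$, together with a JT of it of width at most $2k+1$.*

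Fitting the complete graph is now intractable. Instead, we grow a set of variables whose internal graph is known, and use exact inference on it to identify the parameters of one more variable.

### 6.1 Information in a Block

For $U\subseteq V$, let $F_U=\mathbb E\,\mathrm{Cov}(\phi\mid x_{V\setminus U})$. By the law of total covariance, $F_U\preceq F_W$ whenever $U\subseteq W$.

Fix a chordal supergraph of $G$ with cliques of size at most $k+1$, and a perfect elimination order $v_1,\dots,v_n$. Let $C_l$ be the clique formed by $v_l$ and its later neighbors. Given all later variables, $x_{v_l}$ depends only on those in $C_l$. Put $U_i=\{v_1,\dots,v_i\}$ and $\gamma=\delta/(32n^2)$.

**Claim 6.3** *If feature $j$ involves a variable of $U_i$, then $F_{U_i}\succeq\gamma\,e_je_j^{\top}$.*

*Proof.* Call a function *local* if it depends only on a clique. Let $R$ factorize over an induced subgraph of the chordal graph, with clique marginals at least $\delta'$. We first show that every sum $f$ of local functions satisfies
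$$\|f\|_\infty^2\le\frac{n+1}{\delta'}\,\mathbb E_Rf^2. \tag{6}$$
Average out the variables in elimination order. At step $l$, the terms involving $v_l$ depend only on $C_l$. So the function remains a sum of local functions, and the change made at this step is local. Thus $f$ is the sum of its mean and at most $n$ local martingale differences, all orthogonal. Each has squared supremum at most $1/\delta'$ times its second moment. The Cauchy–Schwarz inequality gives (6).

Now let $g=\langle c,\phi\rangle$, $g_l=\mathbb E[g\mid x_{V\setminus U_l}]$ and $f_l=g_{l-1}-g_l$. The function $g$ is a sum of products of two local functions. Averaging out $v_l$ preserves this form, since the factors that involve $v_l$ combine into one function of $C_l$. Consequently, once we fix $x_{C_l}=a$, the function $f_l$ is a sum of local functions.

Apply (6) to $R=P(\cdot\mid x_{C_l}=a)$, for which we may take $\delta'=\delta/P(x_{C_l}=a)$. Maximizing over $a$ gives $\|f_l\|_\infty^2\le(n+1)\,\mathbb Ef_l^2/\delta$. Hence
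$$\|g-g_i\|_\infty^2\le\frac{n(n+1)}{\delta}\sum_{l\le i}\mathbb Ef_l^2=\frac{n(n+1)}{\delta}\,c^\top F_{U_i}c .$$
The coefficient $c_j$ is a first or second difference of $g$ in the variables of feature $j$. That difference annihilates $g_i$, which does not depend on $x_{U_i}$. So $|c_j|\le4\|g-g_i\|_\infty$, and the claim follows. ∎

### 6.2 Growing the Block

Since $P(x)\ge\delta^n$, taking differences of $\log P$ gives $|\theta_j|\le B:=4n\log(1/\delta)$. Let $\rho=\epsilon/(2M)$ and $r=2BM$. Choose an inverse-polynomial $\kappa$ such that $\zeta=2M\sqrt\kappa$ satisfies
$$15r\kappa+2\zeta r^2\le\gamma\rho^2/9 .$$

We maintain a set $U$, initially empty, and estimates $\tilde\theta_j$ for the features inside $U$. The invariant is that $|\tilde\theta_j-\theta_j|\le\rho$, and that $\tilde\theta_j=0$ whenever $\theta_j=0$.

---
**Algorithm 3:** $grow(U)$

For each $v\notin U$, with $W=U\cup\{v\}$ and fresh samples:

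1. Let $\Theta$ be the box with $|\psi_j-\tilde\theta_j|\le\rho$ for features inside $U$, and $|\psi_j|\le B$ otherwise.
2. Find $\psi\in\Theta$ that minimizes $L(\psi)=-\mathbb E\log P_\psi(x_W\mid x_{V\setminus W})$ to within $\kappa$.
3. Compute $\hat F$ with $\|\hat F-F_W\|\le\zeta$ in operator norm.
4. If $\hat F+\zeta I\succeq\gamma e_je_j^\top$ for all features $j$ involving $v$, accept $v$. For those features inside $W$, set $\tilde\theta_j=\psi_j$ if $|\psi_j|>\rho/3$, and $\tilde\theta_j=0$ otherwise. **Return** $W$.
---

**Claim 6.4** *Steps 2 and 3 can be carried out in time $\mathrm{poly}(n,1/\delta,1/\epsilon)$, with failure probability at most $1/(10n^2)$.*

*Proof.* We first sample from $P_\psi(x_W\mid x_{V\setminus W})$ for any $\psi\in\Theta$. Replace $\psi_j$ by $\tilde\theta_j$ on the features inside $U$. By the invariant, the resulting conditional model lives on a subgraph of $G$ together with arbitrary edges at $v$. Its treewidth is at most $k+1$.

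For a graph of treewidth $t$, the algorithm of Korhonen [2021] finds a JT of width at most $2t+1$ in time $2^{O(t)}n$. So we can sample from this model in time $q^{O(k+1)}\mathrm{poly}(n)$, which is polynomial because $\delta\le q^{-(k+1)}$. The replacement changes unnormalized log-weights by at most $M\rho\le1$. Rejection sampling corrects it at constant expected cost.

Let $x$ be a data point, and obtain $x'$ by resampling $x_W$ under $\psi$. The function $L$ is convex, and $\phi(x')-\phi(x)$ is a bounded unbiased estimate of its gradient. Projected stochastic gradient descent therefore implements step 2.

Since $\theta\in\Theta$, we get $L(\psi)-L(\theta)\le\kappa$. The left side is an expected conditional KL divergence. By Pinsker's inequality, the law of $(x,x')$ is within $\sqrt\kappa$ of its law under exact resampling. Under exact resampling, the mean of $\frac12(\phi(x)-\phi(x'))(\phi(x)-\phi(x'))^\top$ is $F_W$. Averaging gives each entry of $F_W$ to within $2\sqrt\kappa$, which implements step 3. ∎

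**Claim 6.5** *If $U\ne V$, then $grow$ accepts some vertex, and the invariant is preserved.*

*Proof.* Let $v=v_i$ be the first vertex of the elimination order outside $U$. Then $U_i\subseteq W$, so $\hat F+\zeta I\succeq F_W\succeq F_{U_i}$. By Claim 6.3, this vertex passes the test if it is tried.

Now let $v$ be any accepted vertex. Put $\Delta=\psi-\theta$, so that $\|\Delta\|_1\le r$. For $0\le s\le1/r$, conditional probabilities under $\theta+s\Delta$ are at least $e^{-2}$ times those under $\theta$. The second derivative of $s\mapsto L(\theta+s\Delta)$ is an expected conditional variance, so on this interval it is at least $e^{-2}\Delta^\top F_W\Delta$. The first derivative vanishes at $s=0$. By convexity,
$$\frac{\Delta^\top F_W\Delta}{2e^2r^2}\le L(\theta+\Delta/r)-L(\theta)\le\frac\kappa r .$$
For each feature $j$ involving $v$, the test now gives
$$\gamma\Delta_j^2\le\Delta^\top F_W\Delta+2\zeta r^2\le15r\kappa+2\zeta r^2\le\gamma\rho^2/9 .$$
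So $|\psi_j-\theta_j|\le\rho/3$, and thresholding preserves both parts of the invariant. ∎

After $n$ rounds, $U=V$. The model $\tilde P=P_{\tilde\theta}$ lives on a subgraph of $G$, and $\mathrm{KL}(P\|\tilde P)\le2\|\tilde\theta-\theta\|_1\le\epsilon$. Korhonen's algorithm supplies the JT. This proves Theorem 6.2. ∎

If $\rho$ is smaller than every nonzero $|\theta_j|$, the algorithm recovers $G$ exactly.

## 7 Relation to prior work

For $k=1$, the algorithm of Chow and Liu [1968] learns from pairwise marginals with no assumption on the parameters (Daskalakis and Pan [2021], Bhattacharyya et al. [2021]). Theorem 2.3 gives a guarantee of this kind for ferromagnets of every treewidth. The methods of Narasimhan and Bilmes [2004] and Chechetka and Guestrin [2008] allow higher-order potentials, but take $n^{\Omega(k)}$ time.

The plan of combining pairwise statistics with recursive cuts is due to Shahaf et al. [2009]. Their edge removal problem has since received approximation algorithms (Bansal et al. [2017], Włodarczyk [2025]). Edge removal alone does not give our result, because a fitted model can contain a dense graph of strong edges.

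Node-wise methods learn Ising models on arbitrary graphs (Bresler [2015], Vuffray et al. [2016], Klivans and Meka [2017]). Their cost is at least exponential in $\max_u\sum_v|\theta_{uv}|$, which is linear in $n$ even for a star with constant couplings. Gaitonde and Mossel [2024] and Chandrasekaran and Klivans [2024] avoid this dependence for random couplings. Our results hold for worst-case couplings on thin graphs.

Several of our tools are standard. Claim 3.1 is an instance of the reduction from maximum entropy to approximate counting (Singh and Vishnoi [2014]). Random selection of classes is in the spirit of color coding (Alon et al. [1995]), and the telescoping product resembles region growing. The recursion follows Robertson and Seymour [1995], with a different potential. The loss in Section 6 is a block pseudolikelihood (Besag [1975]). The statistical benefit of larger blocks was studied for known structures by Liang and Jordan [2008] and Bradley and Guestrin [2012].

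## 8 Conclusions and Future Work

We have shown that thin junction trees can be learned without enumerating separators in two settings. For ferromagnets, pairwise marginals and graph cuts suffice, even when the true graph cannot be identified. For general pairwise models, positive marginals suffice to learn a subgraph of the true graph.

Both results assume that the data come from a thin model. Their running times are exponential in $k$, as is exact inference, so they do not match the polynomial dependence on $k$ of the heuristic of Shahaf et al. [2009]. We do not know whether the factor $2^{O(k^2)}$ in Theorem 2.3 can be reduced to $2^{O(k)}$, or whether fields of mixed sign can be allowed there. The main remaining question is whether every thin pairwise model can be learned in fixed-parameter time without positivity, perhaps with latent variables in the output.
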